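# Consistency of copula–transportation quantiles: a lifting and duality gap approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the consistency theorem of Faugeras and Rüschendorf for their multivariate quantile and rank morphisms. For an ergodic sample from an absolutely continuous or a discrete law, the theorem couples the empirical distribution, its copula and its spherical ranks so that all three converge almost surely. Section 1 discusses earlier work, section 2 defines the objects, and section 3 contains the proof. The copula part comes from one application of Skorokhod's theorem to a lifted vector, with no distinction between the continuous and discrete cases. The transportation part comes from two inequalities for the duality gap, the second of which is evaluated at a midpoint. No convergence theorem for copulas or for optimal transportation is assumed. The same proof covers every law having a density with respect to a product of σ-finite measures.

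## 1 Consistency as a coupling problem: a discussion of the literature

**Notation**

- $I=[0,1]^d$, $B$ is the closed Euclidean unit ball of $\mathbb R^d$, and $\lambda^d$ is Lebesgue measure.
- Bold capitals denote random vectors and vector-valued maps. Products and inequalities of vectors are componentwise, and $\langle\cdot,\cdot\rangle$ is the scalar product.
- $P^{\mathbf X}$ is the law of $\mathbf X$, and $\mathbf T\#\mu$ is the image of $\mu$ under $\mathbf T$.
- $P^{\mathbf S}$ is the spherical uniform law: its radius is uniform on $[0,1]$, and its direction is uniform and independent of the radius. It is absolutely continuous, with support $B$.

### 1.1 The theorem and its original proof

Chernozhukov et al. [4] define multivariate ranks by optimal transportation to $P^{\mathbf S}$. Faugeras and Rüschendorf [7, 8] first pass to a copula, so that an observation $\mathbf X$, its copula representer $\mathbf U$ and its rank $\mathbf S$ are linked by reciprocal transformations,

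$$\mathbf X\leftrightarrows\mathbf U\leftrightarrows\mathbf S .$$

Their main result, theorem 5.1 in [7], realizes the empirical and population versions of this diagram on one probability space, with almost sure convergence.

Their proof obtains the convergence of the copula representers in two separate ways. It uses a continuity argument for absolutely continuous laws. For discrete laws it uses a theorem of Faugeras [6], which rests on a maximal coupling construction. The convergence of the ranks is then taken from theorems 3.2 and 3.4 of Cuesta-Albertos, Matrán and Tuero-Díaz [5], on the weak and the almost sure stability of optimal transportation; see also Tuero [17].

### 1.2 Other approaches to the stability of transportation maps

One family of arguments proves the convergence of a larger object and deduces that of the maps. This object is the pair of convex potentials in [4], where the limit maps are assumed to be homeomorphisms. In Segers [16] it is the graph of the subdifferential, with the Fell topology.

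A second family bounds an integrated error by a duality gap or an excess cost. See Gigli [9] and Li and Nochetto [11] for Lipschitz maps, and Cazelles, Pauwels and Portales [3] for bounded source densities. These regularity assumptions need not hold here, and an integrated bound does not by itself give almost sure convergence.

### 1.3 The devices used below

- *Lifting.* The distributional transform is discontinuous in the observation, but it is a continuous function of the left and right values of the marginal distribution functions. We append these values to the observation before coupling. Making a Borel map continuous in this way is a standard device, compare Kechris [10], section 13.
- *Duality gap and midpoint.* Optimality shows that the mean duality gap tends to zero. This is the idea of [9, 11], without their quantitative part. Monotonicity, tested at the midpoint between a cluster value and the desired limit, then gives pointwise convergence. Testing monotonicity at an intermediate point is a variant of Minty's trick [12].

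The almost sure convergence of the ranks, given that of the copula representers, is a special case of theorem 3.4 in [5]. Our contribution is the direct proof, together with the single treatment of all marginals.

## 2 Copula and rank representers: the transformations involved

The three classical results we rely on (the distributional transform, Skorokhod's theorem and Brenier's theorem) are stated in section 4.2.

### 2.1 The copula transformation

Let $\mathbf X$ have distribution function (c.d.f.) $F$, marginal c.d.f.s $\mathbf G=(G_1,\dots,G_d)$ and marginal quantile functions $\mathbf G^{-1}$. Write $\mathbf G(x-)$ for the vector of left limits, and set

$$\mathbf G(x,v):=(1-v)\,\mathbf G(x-)+v\,\mathbf G(x),\qquad x\in\mathbb R^d,\ v\in I. \tag{1}$$

A *randomizer* $\mathbf V$ is a vector with uniform marginals on $[0,1]$ and an absolutely continuous law, which is fixed throughout. The choice made in [7] is the uniform law on $I$.

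If $\mathbf V$ is independent of $\mathbf X$, then by theorem 4.1 the *copula representer* $\mathbf U=\mathbf G(\mathbf X,\mathbf V)$ has uniform marginals, and $\mathbf G^{-1}(\mathbf U)=\mathbf X$ a.s. Its c.d.f. $C$ is the copula attached to $F$.

The next lemma, proved in the appendix, ensures that the transportation maps exist.

**Lemma 2.1.** *If $P^{\mathbf X}$ has a density with respect to a product of σ-finite measures on $\mathbb R$, then $P^{\mathbf U}\ll\lambda^d$. This applies to every absolutely continuous law and to every discrete law.*

### 2.2 The transportation maps

Suppose that $P^{\mathbf U}\ll\lambda^d$. By theorem 4.3 and the remark following it, the optimal map from $P^{\mathbf U}$ to $P^{\mathbf S}$ for the quadratic cost is

$$\mathbf R_C=\nabla\psi,\qquad \psi:\mathbb R^d\to\mathbb R\ \text{ convex and 1-Lipschitz}.$$

The optimal map $\mathbf Q_C$ in the opposite direction satisfies $\mathbf Q_C(\mathbf R_C(\mathbf U))=\mathbf U$ a.s.

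## 3 Asymptotic results

### 3.1 Framework

- **Sample.** $\mathbf X_1,\mathbf X_2,\dots$ are random vectors of $\mathbb R^d$ on $(\Omega,\mathcal A,P)$, and $P_n=\frac1n\sum_{j\le n}\delta_{\mathbf X_j}$. For fixed $\omega$, the law $P_n$ is discrete, so section 2 applies to it. We denote the resulting objects by $F_n$, $\mathbf G_n$, $C_n$, $\mathbf R_{C_n}=\nabla\psi_n$ and $\mathbf Q_{C_n}$.
- **Ergodicity (E).** For each $P^{\mathbf X}$-integrable function $g$, one has $\int g\,dP_n\to\int g\,dP^{\mathbf X}$, $P$-a.s. The null set may depend on $g$.
- **Assumption (A).** $P^{\mathbf X}$ has a density with respect to a product of σ-finite measures on $\mathbb R$.

Assumption (A) contains both cases of [7], namely (C), $P^{\mathbf X}\ll\lambda^d$, and (D), $P^{\mathbf X}$ discrete.

### 3.2 Main theorem

The statement below is theorem 5.1 of [7], under (A). It also records the relations between the variables that are built in the original proof, including the use of one randomizer for all $n$.

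**Theorem 3.1.** *Assume (E) and (A). For $P$-almost every $\omega$, there is a probability space $(\Omega^*,\mathcal A^*,P^*)$ carrying vectors $\mathbf X_n^*\sim F_n$, $\mathbf X^*\sim F$, and a randomizer $\mathbf V$ independent of them, with the following property. The vectors*

$$
\begin{aligned}
\mathbf U_n&:=\mathbf G_n(\mathbf X_n^*,\mathbf V)\sim C_n, &\qquad \mathbf S_n&:=\mathbf R_{C_n}(\mathbf U_n)\sim P^{\mathbf S},\\
\mathbf U&:=\mathbf G(\mathbf X^*,\mathbf V)\sim C, & \mathbf S&:=\mathbf R_C(\mathbf U)\sim P^{\mathbf S}
\end{aligned}\tag{2}
$$

*satisfy*

$$(\mathbf X_n^*,\mathbf U_n,\mathbf S_n)\to(\mathbf X^*,\mathbf U,\mathbf S)\qquad P^*\text{-a.s.}$$

*In particular, $(\mathbf U_n,\mathbf S_n)\stackrel d\to(\mathbf U,\mathbf S)$. Moreover, $\mathbf U_n=\mathbf Q_{C_n}(\mathbf S_n)$ and $\mathbf X_n^*=\mathbf G_n^{-1}(\mathbf U_n)$, $P^*$-a.s., and likewise for the limits.*

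*Proof.* The laws in (2) and the inverse relations follow from section 2, whatever the coupling of the $\mathbf X_n^*$ and $\mathbf X^*$. We must choose this coupling and prove the convergence.

- **Step one: the set of good samples.**

  Define the lift
  $$\mathbf T(x):=\big(x,\ \mathbf G(x-),\ \mathbf G(x)\big)\in\mathbb R^{3d}.$$
  By (E), for $P$-almost every $\omega$, one has $P_n(A)\to P^{\mathbf X}(A)$ for all of the countably many sets $A$ of the form
  $$\{\mathbf T\le q\},\qquad\{x_i\le G_i^{-1}(p)\},\qquad\{x_i<G_i^{-1}(p)\},$$
  where $q\in\mathbb Q^{3d}$, $p\in\mathbb Q\cap(0,1)$ and $1\le i\le d$. Fix such an $\omega$. Then
  $$\mathbf T\#P_n\to\mathbf T\#P^{\mathbf X}\ \text{ weakly},\qquad \|\mathbf G_n-\mathbf G\|_\infty\to0. \tag{3}$$
  The first statement holds because the c.d.f.s converge at all rational points. The second is the usual Glivenko–Cantelli argument. Indeed, the points $G_i^{-1}(j/k)$, $0<j<k$, cut the line into open intervals of $G_i$-mass at most $1/k$. The values and left limits of $G_{n,i}$ converge to those of $G_i$ at these points. By monotonicity, $\limsup_n\|G_{n,i}-G_i\|_\infty\le1/k$ for every $k$.

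- **Step two: convergence of the copula representers.**

  Apply Skorokhod's theorem to the lifted laws in (3). They are carried by the graph $\mathbf T(\mathbb R^d)$, a Borel set. Their representers are therefore a.s. of the form $\mathbf T(\mathbf X_n^*)$ and $\mathbf T(\mathbf X^*)$, with $\mathbf X_n^*\sim F_n$ and $\mathbf X^*\sim F$. Thus, $P^*$-a.s.,
  $$\mathbf X_n^*\to\mathbf X^*,\qquad\mathbf G(\mathbf X_n^*-)\to\mathbf G(\mathbf X^*-),\qquad\mathbf G(\mathbf X_n^*)\to\mathbf G(\mathbf X^*).$$
  By the uniform convergence in (3), $\mathbf G$ may be replaced by $\mathbf G_n$ to the left of the last two arrows. Adjoin an independent randomizer $\mathbf V$ by taking a product space. Formula (1) then gives $\mathbf U_n\to\mathbf U$, $P^*$-a.s.

- **Step three: the mean duality gap tends to zero.**

  Recall that $\mathbf R_C=\nabla\psi$. For $(t,u)\in B\times I$, set
  $$\varphi(t):=\max_{w\in I}\{\langle t,w\rangle-\psi(w)\},\qquad D(t,u):=\varphi(t)+\psi(u)-\langle t,u\rangle .$$
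  The function $D$ is continuous and nonnegative. It vanishes exactly when $u$ maximizes the concave function $\langle t,\cdot\rangle-\psi$ on $I$. Hence, if $u\in(0,1)^d$ and $\psi$ is differentiable at $u$,
  $$D(t,u)=0\iff t=\nabla\psi(u). \tag{4}$$
  In particular, $D(\mathbf S,\mathbf U)=0$ a.s.

  The pairs $(\mathbf S_n,\mathbf U_n)$ and $(\mathbf S,\mathbf U_n)$ have the same marginals, and the first is optimal for the quadratic cost. So $E^*\varphi(\mathbf S_n)=E^*\varphi(\mathbf S)$ and $E^*\langle\mathbf S_n,\mathbf U_n\rangle\ge E^*\langle\mathbf S,\mathbf U_n\rangle$. Let $\pi_n$ be the law of $(\mathbf S_n,\mathbf U_n)$. By step two and bounded convergence,
  $$\int D\,d\pi_n\ \le\ E^*D(\mathbf S,\mathbf U_n)\ \to\ E^*D(\mathbf S,\mathbf U)=0. \tag{5}$$

- **Step four: convergence of the ranks, by a midpoint.**

  For $P^*$-almost every $\omega^*$, the values $u_n,s_n,u,r$ of $\mathbf U_n,\mathbf S_n,\mathbf U,\mathbf S$ satisfy
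  $$u_n\to u\in(0,1)^d,\qquad s_n=\nabla\psi_n(u_n),\qquad r=\nabla\psi(u).$$
  Fix such an $\omega^*$, so that these values are now constants. Since $B$ is compact, it suffices to show that every cluster point $s$ of $(s_n)$ equals $r$.

  For $\pi_n$-almost every $(t,w)$ one has $t=\nabla\psi_n(w)$, and so $\langle s_n-t,u_n-w\rangle\ge0$ by convexity of $\psi_n$. Expanding $D$ and adding this nonnegative term gives
  $$
  \begin{aligned}
  D(t,u_n)+D(r,w)-D(t,w)-D(r,u_n)&=\langle r-t,\ u_n-w\rangle\\
  &\le\langle r+s_n-2t,\ u_n-w\rangle\\
  &\le\sqrt d\,\|r+s_n-2t\|.
  \end{aligned}
  $$
  As $D\ge0$, it follows that
  $$\Big(D(t,u_n)-D(r,u_n)-\sqrt d\,\|r+s_n-2t\|\Big)^+\le D(t,w). \tag{6}$$
  The left side does not involve $w$, and the first marginal of $\pi_n$ is $P^{\mathbf S}$. Integrate (6) against $\pi_n$, and let $n\to\infty$ along a subsequence on which $s_n\to s$. By (5), Fatou's lemma and $D(r,u)=0$,
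  $$\int_B\Big(D(t,u)-\sqrt d\,\|r+s-2t\|\Big)^+P^{\mathbf S}(dt)=0 .$$
  The integrand is continuous and $P^{\mathbf S}$ has support $B$, so the integrand vanishes everywhere on $B$. At the midpoint $t=(r+s)/2\in B$, this says that $D(t,u)=0$. By (4), $(r+s)/2=r$, that is, $s=r$. □

### 3.3 Discussion

The proof differs from the earlier ones in three respects.

1. Steps one and two make no assumption on $P^{\mathbf X}$ beyond (E). They replace both the continuity lemma of [7] and the maximal coupling construction of [6].

2. Steps three and four replace both stability theorems of [5]. They establish no convergence of plans, potentials or graphs on the way, and they do not identify a limit through a uniqueness theorem. The only subsequence extracted is one of points of $B$.

3. The empirical maps enter only through their optimality, in (5), and their monotonicity, in (6). Nothing is required of the support of $C$, of the size of its density, or of the continuity of $\mathbf R_C$.

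The argument is short because the copulas live on a cube and the reference law is fixed, with compact convex support. These conditions always hold in theorem 3.1. We do not reprove the results of [5] for general varying pairs of marginals.

## 4 Appendix

### 4.1 Proof of lemma 2.1

*Proof.* Let $P^{\mathbf X}\ll m:=m_1\otimes\dots\otimes m_d$. Each marginal $P^{X_i}$ has a density $f_i$ with respect to $m_i$, and $f_i(X_i)>0$ a.s. The measure $M:=P^{X_1}\otimes\dots\otimes P^{X_d}$ has $m$-density $\prod_if_i(x_i)$, which is thus positive $P^{\mathbf X}$-a.e. Hence $P^{\mathbf X}\ll M$, and

$$P^{\mathbf X}\otimes P^{\mathbf V}\ll M\otimes\lambda^d|_I .$$

Take images under the map (1). On the left one obtains $P^{\mathbf U}$. On the right one obtains $\lambda^d|_I$, because the coordinates are then independent and, by theorem 4.1, uniform. Taking images preserves absolute continuity, so $P^{\mathbf U}\ll\lambda^d$.

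For an absolutely continuous law, take $m_i=\lambda^1$. For a discrete law, take the counting measure on the countable set of $i$-th coordinates of its atoms. □

### 4.2 The classical results used

**Theorem 4.1** (Distributional transform; [14], proposition 2.1). *Let $X$ be a real random variable with c.d.f. $G$, and let $V$ be uniform on $[0,1]$ and independent of $X$. Then $U=(1-V)G(X-)+VG(X)$ is uniform on $[0,1]$, and $G^{-1}(U)=X$ a.s., where $G^{-1}(p)=\inf\{x:G(x)\ge p\}$.*

**Theorem 4.2** (Skorokhod; [1], theorem 6.7). *If $\mu_n\to\mu$ weakly on $\mathbb R^k$, then some probability space carries vectors $\mathbf Y_n\sim\mu_n$ and $\mathbf Y\sim\mu$ with $\mathbf Y_n\to\mathbf Y$ a.s.*

**Theorem 4.3** (Brenier [2], Rüschendorf and Rachev [15]; see [18], theorem 2.12, and [13] for background). *Let $\mu,\nu$ be absolutely continuous, compactly supported probability measures on $\mathbb R^d$. There is a convex function $\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, differentiable $\mu$-a.e., such that $\nabla\psi\#\mu=\nu$. The coupling it induces is the unique minimizer of the mean squared distance among all couplings of $\mu$ and $\nu$. The optimal map $\mathbf Q$ from $\nu$ to $\mu$ satisfies $\mathbf Q(\nabla\psi(u))=u$ for $\mu$-a.e. $u$.*

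**Remark 1.** If $\nu(B)=1$, one may take $\psi$ finite and 1-Lipschitz, by replacing it with the supremum of its affine minorants with slope in $B$. Indeed, for $\mu$-a.e. $u$, this supremum lies between $\psi$ and the tangent plane of $\psi$ at $u$. It is therefore differentiable at $u$, with the same gradient. As a supremum of 1-Lipschitz functions which is finite at one point, it is finite and 1-Lipschitz everywhere.

## References

[1] P. Billingsley. *Convergence of Probability Measures*. Wiley, 2nd edition, 1999.

[2] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44:375–417, 1991.

[3] E. Cazelles, E. Pauwels, and L. Portales. Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366, 2026.

[4] V. Chernozhukov, A. Galichon, M. Hallin, and M. Henry. Monge–Kantorovich depth, quantiles, ranks and signs. *The Annals of Statistics*, 45(1):223–256, 2017.

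[5] J. A. Cuesta-Albertos, C. Matrán, and A. Tuero-Díaz. Optimal transportation plans and convergence in distribution. *Journal of Multivariate Analysis*, 60:72–83, 1997.

[6] O. P. Faugeras. Maximal coupling of empirical copulas for discrete vectors. *Journal of Multivariate Analysis*, 137:179–186, 2015.

[7] O. P. Faugeras and L. Rüschendorf. Quantiles as Markov morphisms: a copula and mass transportation approach. Manuscript, December 13, 2016.

[8] O. P. Faugeras and L. Rüschendorf. Markov morphisms: a combined copula and mass transportation approach to multivariate quantiles. *Mathematica Applicanda*, 45(1), 2017.

[9] N. Gigli. On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proceedings of the Edinburgh Mathematical Society*, 54:401–409, 2011.

[10] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[11] W. Li and R. H. Nochetto. Quantitative stability and error estimates for optimal transport plans. arXiv:2004.05299, 2020.

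[12] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[13] S. T. Rachev and L. Rüschendorf. *Mass Transportation Problems, Volume I: Theory*. Springer, 1998.

[14] L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139(11):3921–3927, 2009.

[15] L. Rüschendorf and S. T. Rachev. A characterization of random variables with minimum $L^2$-distance. *Journal of Multivariate Analysis*, 32(1):48–54, 1990.

[16] J. Segers. Graphical and uniform consistency of estimated optimal transport plans. arXiv:2208.02508, 2022.

[17] A. Tuero. On the stochastic convergence of representations based on Wasserstein metrics. *The Annals of Probability*, 21(1):72–85, 1993.

[18] C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.
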